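# One Basis for Curves, Derivatives, and Integrals: Exact Efficiency Limits for Gaussian Process Differential Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-rank differential ensemble expands a Gaussian process in $K$ basis functions and obtains its derivatives and repeated integrals by transforming that one expansion. We ask whether a single expansion can be asymptotically as accurate at every level as that level's own Karhunen–Loève expansion. For Matérn kernels, and all regularly varying spectral densities, it can. For the squared exponential kernel and for spectral densities with exponential tails it cannot: every approximation that is efficient for the curve has efficiency tending to zero for each derivative. We determine the full set of attainable losses in these cases. It is described by a geometric mean with respect to an equilibrium measure, and its efficient points are reached by weighted Sobolev expansions. For the squared exponential kernel, efficiency $E\ge1/2$ for the curve permits efficiency exactly $4E(1-E)$ for its derivative. In a second-order ensemble, some level has efficiency at most about 13%.

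## 1 Introduction

A model for a curve is often used to report its rates and accumulated values as well. Jensen and Hoffmann (2026) collect these quantities in a differential ensemble built around an anchor process $f_0$. They approximate the anchor in a finite basis and transform the basis functions, so the approximate levels remain derivatives and integrals of one another. They find that a sine basis calibrated for the anchor can be inadequate for derivatives, and they calibrate against a monitored set of levels instead.

This leaves open whether the conflict between levels belongs to the sine basis or to the ensemble itself. Each level has an optimal basis, given by its Karhunen–Loève (KL) expansion. These bases are not derivatives of one another, so an ensemble cannot use them all. The question is how much accuracy must be given up when the common basis is chosen freely.

This paper answers the question at large rank, with exact constants. It makes three contributions.

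1. For regularly varying spectral densities, we construct one series that is efficient at every admissible level.
2. For exponential spectral tails and for the squared exponential kernel, we characterize all attainable combinations of losses. No choice of basis removes the conflict.
3. We compute the smallest worst-case loss over a monitored set. It depends only on the span of the set and on the width of the kernel's strip of analyticity relative to the window.

### 1.1 Related work

Liu and Müller (2009) represent derivatives by differentiating the KL expansion of the curve. Dai, Müller and Tao (2018) point out that this is suboptimal and expand the derivative separately. Rademacher (2026) develops KL expansions in Sobolev norms, which minimize the sum of the errors of a process and its derivatives. That optimality does not say how each level compares with its own optimum, which is what we determine. Minimizing the worst of several principal component losses also appears, in finite dimensions, in Samadi et al. (2018).

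Error bounds for prescribed sinusoidal bases are given by Solin and Särkkä (2020), Barnett, Greengard and Rachh (2023), Zhu and Li (2026), and Jensen and Hoffmann (2026). Our lower bounds hold for every basis.

For a single level, Widom (1963, 1964) found the eigenvalue asymptotics under algebraic spectral decay, and their logarithmic order under faster decay. Comparing levels requires the constant factor. Our method follows Szegő's extremal problem and its use for embeddings of analytic functions by Parfenov (1982). The closest two-level antecedent is the work of Alfaro, Martínez-Finkelshtein and Rezola (1999) on monic polynomials minimizing a Sobolev norm with degree-dependent weights. We also use the strip map of Hale and Trefethen (2008) and polynomial subtraction from Fourier series (Lanczos, 1966).

Section 2 states the results, Section 3 works out the squared exponential case, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

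## 2 Methods

**Notation.** After an affine change of time, the window is $I=[-1,1]$, and $\|\cdot\|$ is the norm of $L^2(I)$. The operator $\mathcal A^{[p]}$ is the derivative $D^{-p}$ for $p\le0$ and the $p$-fold integral from $-1$ for $p>0$. Put $p^-=\max(-p,0)$. The anchor $f_0$ is a centered stationary Gaussian process with covariance $(2\pi)^{-1}\int S(\omega)e^{i\omega\tau}d\omega$. Level $p$ of the ensemble is $\mathcal A^{[p]}f_0$ plus, for $p>0$, a polynomial determined by the integration constants. That polynomial is carried exactly and cancels from all errors.

### 2.1 Finite-rank ensembles and their losses

**Definition 1 (Loss).** A *rank-$K$ approximation* is $\tilde f=\sum_{k=1}^K\zeta_k\psi_k$. Here the $\psi_k$ are deterministic and smooth enough for the levels considered, and the $\zeta_k$ are arbitrary square-integrable variables on the probability space of $f_0$. Let $e_p(K)$ be the mean integrated squared error of the KL expansion of $\mathcal A^{[p]}f_0$ after $K-p^-$ terms. The *loss* at level $p$ is
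$$
\mathcal L_p(\tilde f)=\frac{\mathbb E\|\mathcal A^{[p]}(f_0-\tilde f)\|^2}{e_p(K)},
$$
and its reciprocal is the *efficiency*. For a finite set $\mathcal M\subset\mathbb Z$ containing $0$, a vector $x\in(0,\infty)^{\mathcal M}$ is *attainable* if some rank-$K$ approximations $\tilde f_K$ satisfy $\limsup_K\mathcal L_p(\tilde f_K)\le x_p$ for all $p\in\mathcal M$.

Differentiating $q$ times annihilates $q$ dimensions that an approximation of the anchor must still represent. Shortening the derivative benchmark by $q$ terms removes this trivial obstruction, and it only strengthens our impossibility results. The definition covers Hilbert space approximations, however their coefficients are coupled to $f_0$.

**Assumption 1 (Spectral tail).** One of the following holds.

- $S(\omega)=e^{-2b|\omega|}V(|\omega|)$ with $0\le b<\infty$, where $V$ is positive and continuous on $[0,\infty)$ and regularly varying at infinity with index $\beta$. If $b=0$, then $\beta=-2\nu-1$ with $\nu>0$.
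- The covariance is $e^{-\tau^2/(2\rho^2)}$. In this case we write $b=\infty$.

Matérn kernels have $b=0$. The rational quadratic kernel $(1+\tau^2/(2\alpha\rho^2))^{-\alpha}$ with $\alpha>1/2$ has $b=\rho\sqrt{\alpha/2}$ and $\beta=\alpha-1$.

### 2.2 Algebraic spectral decay

When the spectrum decays algebraically, the basis need not depend on the target.

**Theorem 1 (One series for all levels).** Let $b=0$ and $\omega_k=\pi k/2$. There are functions $\psi_k$ and independent standard normal variables $\zeta_k$ such that, for every integer $p>-\nu$,
$$
\mathcal L_p\Big(\sum_{k\le K}\zeta_k\psi_k\Big)\to1,\qquad 
e_p(K)\sim\frac{K\omega_K^{-2p}S(\omega_K)}{2(\nu+p)}.
$$
*Proof in Supplementary Material.*

### 2.3 Analytic kernels

For $b>0$, define probability densities on $(-1,1)$ by
$$
\varphi_b(t)=\frac{c_b}{\sqrt{\cosh(\pi/b)-\cosh(\pi t/b)}},\qquad 
\varphi_\infty(t)=\frac1{\pi\sqrt{1-t^2}},
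$$
where $c_b$ is a normalizing constant. This is the equilibrium density of the window in the strip $|\operatorname{Im}t|<b$. Define $R>1$ by
$$
\log R=\pi c_b\int_1^\infty\{\cosh(\pi u/b)-\cosh(\pi/b)\}^{-1/2}du,
$$
with $R=\infty$ if $b=\infty$. For $T$ with density $\varphi_b$, set
$$
\ell=e^{-\mathbb E\log\pi\varphi_b(T)},\qquad Y=\{\pi\ell\varphi_b(T)\}^{-2}.
$$
Thus $Y$ is bounded and nonconstant, and $\mathbb E\log Y=0$. For nonzero weights $w\in[0,\infty)^{\mathcal M}$, put
$$
\Phi(w)=\exp\mathbb E\log\sum_{p\in\mathcal M}w_pY^p,\qquad 
Q_K^w(u)=\sum_{p\in\mathcal M}w_p(K/\ell)^{2p}\|\mathcal A^{[p]}u\|^2 .
$$

**Theorem 2 (Attainable losses).** Let $0<b\le\infty$.

(i) For every integer $p$, $e_p(K)\sim(\ell/K)^{2p}e_0(K)$. Moreover,
$$
e_0(K)\sim\frac{V(K/\ell)\,R^{-2K-1-\beta}}{1-R^{-2}}\quad(b<\infty),\qquad 
e_0(K)\sim\frac{\pi e^{-1/(2\rho^2)}}{(2\rho)^{2K}K!}\quad(b=\infty).
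$$

(ii) A vector $x$ is attainable if and only if $\sum_pw_px_p\ge\Phi(w)$ for every $w\in(0,\infty)^{\mathcal M}$.

(iii) For $w\in(0,\infty)^{\mathcal M}$, the $K$-term KL expansion of $f_0$ in the squared norm $Q_K^w$ has losses converging to $\nabla\Phi(w)$.

*Proof in Supplementary Material.*

The error of a good approximation oscillates with local frequency $\pi K\varphi_b(t)$. Its amplitude can be redistributed over the window, but the geometric mean of the amplitude cannot be reduced. Differentiation multiplies the amplitude by the local frequency, so the levels prefer different redistributions unless $\varphi_b$ is constant.

**Corollary 1 (Efficiency for the anchor excludes efficiency elsewhere).** Let $b>0$ and suppose $\mathcal L_0(\tilde f_K)\to1$. Then $\mathcal L_p(\tilde f_K)\to\infty$ for every $p<0$, and $\liminf\mathcal L_p(\tilde f_K)\ge\mathbb EY^p>1$ for every $p>0$.

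In particular, differentiating the anchor's KL expansion has limiting efficiency zero. A compromise between the levels keeps all losses bounded.

**Corollary 2 (Smallest worst-case loss).** Let $b>0$ and $N=\max\mathcal M-\min\mathcal M\ge1$. Then
$$
\inf_{\tilde f\text{ of rank }K}\ \max_{p\in\mathcal M}\mathcal L_p(\tilde f)\ \longrightarrow\ 
\Pi_N:=\max_{0\le a\le1}\exp\mathbb E\log(1-a+aY^N)>1 .
$$
If $R^{2d}>\Pi_N$, then for all large $K$ one approximation of rank $K+d$ has error below $e_p(K)$ at every level in $\mathcal M$.

*Proofs in Supplementary Material.*

## 3 Application – The squared exponential ensemble

For $b=\infty$ we have $\ell=1/2$ and $Y=4\sin^2\theta$ with $\theta$ uniform. The limiting losses therefore do not depend on the length-scale.

**Corollary 3 (Explicit limits).** Let $b=\infty$.

(i) For $\mathcal M=\{-1,0\}$ and anchor efficiency $E\in[1/2,1)$, the largest attainable derivative efficiency is $4E(1-E)$. Hence $\Pi_1=4/3$.

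(ii) For every $N\ge1$, $\frac12\Lambda^N\le\Pi_N\le\Lambda^N$, where
$$
\Lambda=\exp\Big(\frac{3\sqrt3}{2\pi}L(2,\chi_{-3})\Big)=1.908\ldots
$$
and $\chi_{-3}$ is the nonprincipal character modulo 3.

*Proof in Supplementary Material.*

An approximation that is 99% efficient for the curve is thus less than 4% efficient for its slope. The best common efficiency is 75%.

A full ensemble of order $r$ has $N=2r$. Numerical maximization of the formula in Corollary 2 gives $\Pi_2\approx2.26$ and $\Pi_4\approx7.62$. For the second-order squared exponential ensemble simulated by Jensen and Hoffmann, every basis therefore has limiting efficiency at most about 13% at one of the five levels.

## 4 Discussion

For Matérn anchors, the conflict between levels disappears asymptotically with a suitable basis. For the analytic anchors considered here, it is a property of the ensemble, and the monitored set must enter the choice of basis. Only its two extreme levels determine the worst-case loss.

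Efficiency compares errors at a given rank. Analytic kernels have rapidly decreasing errors, so a large loss can be offset by a few additional terms. By Corollary 2, one extra term eventually suffices for the squared exponential kernel, provided the basis is adapted to the monitored set.

Theorem 2 also holds for the centered posterior given fixed noisy observations. Conditioning adds a multiple of $\sum_iu(t_i)^2$ to the squared Cameron–Martin norm. This can only help the upper bound in Proposition 1 below. It is negligible in the lower bound, whose test functions are $O(\varrho^K)$ on $I$ with $\varrho<R$.

The results are limits at fixed hyperparameters, and we give no rate of convergence. We have not treated spectral densities $e^{-|\omega|^a}$ with $a\ne1,2$, or length-scales that shrink with $K$.

## References

Alfaro, M., Martínez-Finkelshtein, A. and Rezola, M. L. (1999). Asymptotic properties of balanced extremal Sobolev polynomials: coherent case. *J. Approx. Theory* 100.

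Barnett, A., Greengard, P. and Rachh, M. (2023). Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Dai, X., Müller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. *Statist. Sinica* 28.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Hale, N. and Trefethen, L. N. (2008). New quadrature formulas from conformal maps. *SIAM J. Numer. Anal.* 46.

Jensen, A. K. and Hoffmann, A. G. (2026). Gaussian process differential ensembles for joint inference on curves, derivatives, and integrals. arXiv:2606.23036.

Lanczos, C. (1966). *Discourse on Fourier Series*. Oliver and Boyd.

Liu, B. and Müller, H.-G. (2009). Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics. *J. Amer. Statist. Assoc.* 104.

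Parfenov, O. G. (1982). Asymptotics of singular numbers of imbedding operators for certain classes of analytic functions. *Math. USSR Sb.* 43.

Rademacher, D. C. (2026). Sobolev–Mercer expansions and applications to stochastic processes. arXiv:2606.30786.

Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M. and Vempala, S. (2018). The price of fair PCA: one extra dimension. *NeurIPS* 31.

Smyth, C. J. (1981). On measures of polynomials in several variables. *Bull. Austral. Math. Soc.* 23.

Solin, A. and Särkkä, S. (2020). Hilbert space methods for reduced-rank Gaussian process regression. *Stat. Comput.* 30.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Widom, H. (1963, 1964). Asymptotic behavior of the eigenvalues of certain integral equations, I and II. *Trans. Amer. Math. Soc.* 109; *Arch. Rational Mech. Anal.* 17.

Zhu, H. and Li, C. (2026). Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414.

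## S Supplementary Material

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions (Bingham et al., 1987, §1.5). Fourier transforms are $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$.

### S.1 Proof of Theorem 1

Let $q$ be the largest integer below $\nu$. The process $F=D^qf_0$ has spectral density $S_q=\omega^{2q}S$, which is regularly varying with index in $[-3,-1)$. For each $j\ge0$, the functions
$$
\chi_k^{(j)}(t)=\cos\{\omega_k(t+1)-j\pi/2\},\qquad k\ge1,
$$
are orthonormal on $I$. Put $a_k=\int_IF\chi_k^{(0)}$. For $p=j-q$,
$$
\mathcal A^{[p]}f_0=X_p+P_p,\qquad X_p=\sum_{k\ge1}a_k\omega_k^{-j}\chi_k^{(j)},
$$
where $P_p$ is a random polynomial of degree at most $j$. This holds because $D^jX_p$ and $F$ differ by a constant.

*The coefficients.* Write $F$ as white noise filtered by $\sqrt{S_q}$, and let $\eta_k$ be the white noise integral of $\chi_k=\chi_k^{(0)}\mathbf 1_I$. The $\eta_k$ are independent standard normal variables, and
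$$
\mathbb E\big(a_k-\sqrt{S_q(\omega_k)}\,\eta_k\big)^2
=\frac1{2\pi}\int\big(\sqrt{S_q(\omega)}-\sqrt{S_q(\omega_k)}\big)^2|\hat\chi_k|^2d\omega
=o(S_q(\omega_k)).\tag{1}
$$
To see the last step, use $|\hat\chi_k(\omega)|\le2|\omega|/|\omega^2-\omega_k^2|$ and split the integral into three ranges.

- The range $||\omega|-\omega_k|\le\delta\omega_k$ contributes at most $(O(\delta^2)+o(1))S_q(\omega_k)$.
- Larger frequencies contribute $O_\delta(S_q(\omega_k)/k)$.
- Smaller frequencies contribute at most $C_\delta k^{-4}\int_0^{\omega_k}\omega^2\{S_q(\omega)+S_q(\omega_k)\}d\omega=O_\delta(k^{-1/2}S_q(\omega_k))$.

Letting $\delta\to0$ proves (1). Set $T_p(K)=\sum_{k>K}\omega_k^{-2p}S(\omega_k)$. This sequence is regularly varying, and it has the asymptotics claimed for $e_p(K)$.

*Upper bound.* List $a_1,a_2,\ldots$ in order, inserting the countably many coefficients of the polynomials $P_p$ at the positions that are perfect squares. Apply Gram–Schmidt, discarding redundant entries, to obtain $\zeta_1,\zeta_2,\ldots$. Set $\psi_k(t)=\mathbb E[f_0(t)\zeta_k]$.

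At each level, the $K$-term sum is the conditional expectation given $\zeta_1,\ldots,\zeta_K$. For large $K$ these variables determine $P_p$ and all $a_k$ with $k\le K-\sqrt K$. By (1), the error at level $p$ is at most $(1+o(1))T_p(K)$. The same bound follows for $e_p(K)$.

*Lower bound.* Let $\mathsf t_K(X)$ be the square root of the $K$-term KL error of $X$. Then $\mathsf t_{K+K'}(X+X')\le\mathsf t_K(X)+\mathsf t_{K'}(X')$. The process
$$
Z_p=\sum_k\sqrt{S_q(\omega_k)}\,\eta_k\omega_k^{-j}\chi_k^{(j)}
$$
has $\mathsf t_K(Z_p)^2\sim T_p(K)$, since its eigenvalues are asymptotic to a decreasing sequence. For fixed $\delta>0$, (1) gives $\mathsf t_{\lceil\delta K\rceil}(Z_p-X_p)^2=o(T_p(K))$. Therefore
$$
\mathsf t_{K+\lceil\delta K\rceil+j+1}(Z_p)\le\mathsf t_K(\mathcal A^{[p]}f_0)+o\big(T_p(K)^{1/2}\big).
$$
Letting $\delta\to0$ gives $e_p(K)\ge(1-o(1))T_p(K)$. ∎

### S.2 Conformal coordinates and the eigenvalue problem

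From now on $b>0$. Let $H$ be the Cameron–Martin space, with $\|u\|_H^2=(2\pi)^{-1}\int|\hat u|^2/S$. Its elements are analytic in the strip $|\operatorname{Im}t|<b$. Write $\lambda_0(Q)\ge\lambda_1(Q)\ge\cdots$ for the eigenvalues on $H$ of $Q=Q_K^w$. The KL theorem, applied to the stacked weighted levels, gives
$$
\min_{\tilde f\text{ of rank }n}\mathbb E\,Q(f_0-\tilde f)=\sum_{k\ge n}\lambda_k(Q),\tag{2}
$$
and the truncated eigenexpansion attains the minimum.

For $b<\infty$, define
$$
\log z=\pi c_b\int_1^t\{\cosh(\pi u/b)-\cosh(\pi/b)\}^{-1/2}du .
$$
In the variable $e^{\pi t/b}$, this is the Schwarz–Christoffel map onto the rectangle $(0,\log R)\times(0,\pi)$. By reflection, $t=\tau(x)$ with $x=(z+1/z)/2$, where $\tau$ maps the Bernstein ellipse of parameter $R$ conformally onto the strip and maps $I$ onto itself. For $b=\infty$, take $\tau(x)=x$. We regard functions analytic in the strip as functions on $1/R<|z|<R$ that are invariant under $z\mapsto1/z$.

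Put
$$
s=z\frac{dt}{dz}=\tfrac12\tau'(x)(z-1/z),
$$
and write $\langle\cdot\rangle_\varrho$ for the mean over $|z|=\varrho$. On the unit circle, $|s|=1/(\pi\varphi_b(t))$, and a uniform angle gives $t$ the density $\varphi_b$. Hence $\langle\log|s|\rangle_1=\log\ell$, and $|s|^2/\ell^2$ has the law of $Y$.

For $b<\infty$, $s$ is an elliptic function of $\log z$. Its only zeros and poles in $1\le|z|\le R$ are simple zeros at $\pm1$ and simple poles at $\pm R$. Since $s/z$ has an analytic logarithm in the open annulus,
$$
\langle\log|s/z|\rangle_R=\langle\log|s/z|\rangle_1 .\tag{3}
$$

Fix nonzero $w\ge0$, and write $Q_K=Q_K^w$. Let $P$ be the largest $p$ with $w_p>0$, and put $W=|s|\sum_pw_p(|s|/\ell)^{2p}$. Let $m$ be an integer that is sufficiently large in terms of $\mathcal M$ and $\beta$.

For $b<\infty$, define
$$
G=1,\qquad g=(1-z^2/R^2)^m(1-z^{-2}/R^2)^m,\qquad h=|s|^{-1-\beta},\qquad \sigma_k^2=V(k)R^{-2k},
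$$
$$
\mu=\exp\{\langle\log W\rangle_1+\langle\log h\rangle_R\}=\ell^{-\beta}R^{-1-\beta}\Phi(w).
$$
For $b=\infty$, define
$$
G=g=e^{-t^2/(2\rho^2)},\qquad \sigma_k^2=\frac{(2\rho)^{-2k}}{k!},\qquad 
\mu=2\pi\exp\langle\log G^2W\rangle_1=\pi e^{-1/(2\rho^2)}\Phi(w).
$$

**Proposition 1.** $\lambda_{K-P^-}(Q_K)\sim\mu\sigma_K^2$.

The proof rescales near-extremal functions and compares two norms of their limits. Call a sequence $u_K$ of functions analytic in the strip *tame on $(\varrho_1,\varrho_2)$* if $z^{-K}u_K$ is locally uniformly bounded in $\varrho_1<|z|<\varrho_2$. "Tame" alone refers to $(1,R)$. Along a subsequence, a tame sequence has a locally uniform limit $c=\lim z^{-K}u_K$, called its *profile*. All statements below apply to subsequences.

The first norm is $[c]^2=2\pi\langle|c|^2W\rangle_1$. The second is
$$
\|c\|_*^2=2\pi\langle|c|^2/h\rangle_R\quad(b<\infty),\qquad \|c\|_*=|(c/G)(\infty)|\quad(b=\infty).
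$$
We set $\|c\|_*=\infty$ unless $(z^2-R^2)^nc$ has bounded $L^2$ means near $|z|=R$ for some $n$, or, respectively, $c/G$ is bounded at infinity.

### S.3 Three lemmas

**Lemma 1 (Norms on the window).**

(a) If $u_K$ is tame on $(\varrho_1,\varrho_2)$, so is $K^p\mathcal A^{[p]}u_K$. If $u_K$ has profile $c$, this sequence has profile $s^pc$.

(b) If $u_K$ is tame on $(\varrho,R)$ and $\|u_K\|$ is bounded, then $u_K$ is tame. If it has profile $c$, then $c(s/z)^{1/2}$ has square-summable Laurent coefficients and $2\pi\langle|c|^2|s|\rangle_1\le\liminf\|u_K\|^2$.

(c) Let $B$ be a real polynomial divisible by $(1-z^2)^m$, and let $U_k=G\{z^kB(1/z)+z^{-k}B(z)\}$. For $0\le n\le m/2$, uniformly on $I$,
$$
k^{-n}D^nU_k=2\operatorname{Re}\{z^ks^{-n}GB(1/z)\}+O(1/k).
$$

*Proof.* (a) For derivatives, use
$$
z^{-K}K^{-1}Du_K=s^{-1}(1+K^{-1}z\partial_z)(z^{-K}u_K).
$$
For integrals, take $\varrho_1<\varrho<|z|$. The maximum principle gives $u_K=O(\varrho^K)$ inside the ellipse of parameter $\varrho$. Integrating to that ellipse and then radially gives $O(\varrho^K+|z|^K/K)$. The derivative formula identifies the profile.

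(b) Expand $u_K\sqrt{\tau'}=\sum_ka_{K,k}\hat P_k(x)$ in orthonormal Legendre polynomials, so that $\sum_ka_{K,k}^2=\|u_K\|^2$. Truncating the Chebyshev series shows that $|a_{K,K+j}|\le C_{\varrho'}\varrho'^{-j}$ for $j\ge0$ and every $\varrho'\in(\varrho,R)$. The Laplace–Heine formula (Szegő, 1975, Theorem 8.21.1) states that
$$
z^{-k}\hat P_k(x)\to\{\pi(1-z^{-2})\}^{-1/2}
$$
locally uniformly in $|z|>1$. These facts give tameness. Along a subsequence with $a_{K,K+j}\to a_j$ for all $j\in\mathbb Z$, they also give $c(s/z)^{1/2}=(2\pi)^{-1/2}\sum_ja_jz^j$. Apply Fatou's lemma.

(c) For $z=e^{i\theta}$ we have $D=(is)^{-1}\partial_\theta$, with $is$ real. Each application of $D$ lowers the order of the zeros at $\pm1$ by at most two. The leading term arises when every derivative falls on $z^k$. ∎

**Lemma 2 (The Cameron–Martin norm).**

(a) Let $q=P^-$. Suppose $\sigma_K\|u_K\|_H$ is bounded and $K^{-q}D^qu_K$ is tame on $(1,\varrho)$. Then $K^{-q}D^qu_K$ is tame. If its profile is $s^{-q}c$, then $\|c\|_*\le\liminf\sigma_K\|u_K\|_H$.

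(b) Let $\alpha=gA_0$, where $A_0$ is a real Laurent polynomial, equal to $1$ if $b=\infty$. Put $v_k=z^k\alpha(z)+z^{-k}\alpha(1/z)$. Then $\|v_k\|_H\le C/\sigma_k$ for all $k\ge0$. If $b<\infty$, then $\sigma_k\|v_k\|_H\to\|\alpha\|_*$. If $b=\infty$ and $\varepsilon>0$, there are constants $a_1,\ldots,a_J$ such that
$$
\tilde v_K=v_K+\sum_{j=1}^Ja_j\frac{\sigma_{K+j}}{\sigma_K}v_{K+j}
$$
satisfies $\sigma_K\|\tilde v_K\|_H\le1+\varepsilon$ for large $K$.

*Proof for $b<\infty$.* The edges $t=y\pm ib$ correspond to $z=Re^{\pm i\theta(y)}$, where
$$
\xi:=-\theta'=1/|s|=\pi c_b\{\cosh(\pi y/b)+\cosh(\pi/b)\}^{-1/2}.
$$
Note that $\xi\asymp|z^2-R^2|$ and that every derivative of $\xi$ is $O(\xi)$.

Let $a(y)$ and all its derivatives be $O(\xi^m)$, and put $a_k=e^{-ik\theta}a$. Let $\Psi\ge0$ be locally bounded, regularly varying at $+\infty$ with index $\gamma$, and exponentially small at $-\infty$. For $m$ large in terms of $\gamma$, we claim that
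$$
\frac1{2\pi}\int\Psi|\hat a_k|^2d\omega=\Psi(k)\Big(\int|a|^2\xi^\gamma dy+o(1)\Big).\tag{4}
$$

Consider the image of $|\hat a_k|^2d\omega/2\pi$ under $\omega\mapsto\omega/k$. Its $n$th moment is $\int\bar a_k(-i\partial_y/k)^na_k\,dy$, which tends to $\int|a|^2\xi^ndy$. The limiting measure is carried by a bounded subset of $(0,\infty)$, so the measures converge weakly. Next, iterate the identity
$$
ika_k=\{(a/\xi)_k\}'-\{(a/\xi)'\}_k
$$
to obtain
$$
\int(1+|\omega|)^{-2n}|\hat a_k|^2d\omega=O(k^{-2n})\qquad(n<m).\tag{5}
$$
With $X=(1+|\omega|)/k$ and $n>|\gamma|$, Potter's bounds give $\Psi(\omega)/\Psi(k)\le C(X^n+X^{-n})$. The moment bounds and (5) make these ratios uniformly integrable. The uniform convergence theorem then yields (4).

For (b), the function $v_k$ decays exponentially in the closed strip, and $\hat v_k(\omega)e^{b\omega}$ is the Fourier transform of $v_k(\cdot-ib)$. This boundary function is $R^ka_k$ with $a=\alpha(Re^{-i\theta})$, plus $R^{-k}$ times a function whose Sobolev norms grow polynomially in $k$. Thus $v_k\in H$. Applying (4) with $\Psi=\mathbf 1_{\{\omega>0\}}/V$ gives
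$$
\sigma_k^2\|v_k\|_H^2\to2\int|a|^2\xi^{-\beta}dy=\|\alpha\|_*^2 .
$$

For (a), take any $\alpha$ as in (b), and let $L_k(u)$ be the $k$th Laurent coefficient of $\alpha u$. The squared norm of $u\mapsto L_k(D^qu)$ on $H$ is
$$
\frac1{2\pi}\int\omega^{2q}S(\omega)|L_k(e^{i\omega\cdot})|^2d\omega .
$$
Move the contour defining $L_k$ to $|z|=R$. With $a=\xi\alpha(Re^{i\theta})$, this gives
$$
2\pi R^kL_k(e^{i\omega\cdot})=e^{-b\omega}\hat a_k(-\omega)+e^{b\omega}\overline{\hat a_k(\omega)} .
$$
The cross term in the squared norm is negligible by (5). Apply (4) with $\Psi=\omega^{2q}Se^{2b\omega}$ to the other two terms. The squared norm is then
$$
k^{2q}\sigma_k^2\Big(\frac1{2\pi}\big\langle|\alpha|^2h|s|^{-2q}\big\rangle_R+o(1)\Big).\tag{6}
$$

Taking $\alpha=g$ shows that coefficient $K+j$ of $gK^{-q}D^qu_K$ is $O(\varrho'^{-j})$ for $j\ge0$ and every $\varrho'\in(1,R)$. The hypothesis and Cauchy's estimates control the coefficients with $j<0$. Hence the sequence is tame.

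Passing to the limit in (6) gives, for every $\alpha=gA_0$,
$$
|\langle\alpha s^{-q}c\rangle_\varrho|^2\le\frac1{2\pi}\big\langle|\alpha|^2h|s|^{-2q}\big\rangle_R\,\liminf\sigma_K^2\|u_K\|_H^2 .
$$
The weight $|g|^2h|s|^{-2q}$ is bounded, so $gs^{-q}c$ has bounded $L^2$ means near $|z|=R$. Density of Laurent polynomials and $L^2$ duality give the stated inequality.

*Proof for $b=\infty$.* Now $u=G\sum_k\eta_kt^k/(\rho^k\sqrt{k!})$ with $\|u\|_H^2=\sum_k\eta_k^2$. Let $c_k(u)$ be the $k$th Laurent coefficient of $u/G$, and put $\gamma=1/(4\rho^2)$. The binomial theorem gives
$$
\frac{c_k(u)}{\sigma_k}=\sum_{i\ge0}\frac{\gamma^i}{i!}\,\frac{\sqrt{k!\,(k+2i)!}}{(k+i)!}\,\eta_{k+2i}.
$$
The last fraction is at most $2^i$ and tends to $1$ as $k\to\infty$. Differentiation replaces $\eta_k$ by $(\sqrt{k+1}\,\eta_{k+1}-\sqrt k\,\eta_{k-1})/\rho$. Therefore
$$
y_k(u):=\frac{c_{k-q}(D^qu)}{(2k)^q\sigma_k}=\sum_jT_{k,j}\eta_{k+j},
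$$
where $T_{k,\cdot}$ converges in $\ell^2(\mathbb Z)$ to the Laurent coefficients of $e^{\gamma\zeta^2}(1-\zeta^{-2})^q$.

Szegő's theorem states that, for an integrable weight $U\ge0$, the infimum of $\langle|A|^2U\rangle_1$ over polynomials with $A(0)=1$ equals $\exp\langle\log U\rangle_1$. For $U=|e^{\gamma\zeta^2}(1-\zeta^{-2})^q|^2$ this value is $1$. Hence there are constants $a'_1,\ldots,a'_{J}$ with
$$
\Big|y_K(u)+\sum_{j=1}^Ja'_jy_{K-j}(u)\Big|\le(1+\varepsilon)\|u\|_H\quad\text{for large }K.\tag{7}
$$

In (a), we have $c_{K-q+j}(K^{-q}D^qu_K)=O((1+j)^q\sigma_{K+j}/\sigma_K)$ for $j\ge0$. So the sequence is tame, $c/G$ is bounded at infinity, and $\sigma_Ky_K(u_K)\to(c/G)(\infty)$. For fixed $j\ge1$, tameness gives $\sigma_Ky_{K-j}(u_K)=O(\sigma_K/\sigma_{K-j})\to0$. Now apply (7) and let $\varepsilon\to0$.

For (b), the monomial expansion of the Chebyshev polynomials shows that, for $k\ge1$, $\sigma_kv_k$ has coordinates
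$$
\eta_{k-2i}=\frac{(-\gamma)^i}{i!}\,\frac{k}{k-i}\,\frac{(k-i)!}{\sqrt{k!\,(k-2i)!}},\qquad0\le i\le k/2.
$$
These are bounded in modulus by $2\gamma^i/i!$ and tend to $(-\gamma)^i/i!$. This proves the norm bound. Szegő's theorem with $U=|e^{-\gamma\zeta^2}|^2$ supplies $\tilde v_K$. ∎

**Lemma 3 (Factorization).** Let $W_1$ and $W_2$ be weights on $|z|=1$ and $|z|=R<\infty$ that are invariant under conjugation. Suppose they are positive and continuous except at $\pm1$ and $\pm R$, where they are comparable to powers of $|z^2-1|$ and $|z^2-R^2|$. For large $m$ and any $\varepsilon>0$, there are real polynomials
$$
A=(1-z^2/R^2)^mA_0,\qquad B=(1-z^2)^mB_0,
$$
with $A_0$ zero-free in $|z|\le R$ and $B_0$ zero-free in $|z|\le1$, such that
$$
M_1=\sup_{|z|=1}W_1\Big|\frac{B(1/z)}{A(z)}\Big|^2,\qquad M_2=\sup_{|z|=R}W_2\Big|\frac{A(z)}{B(1/z)}\Big|^2
$$
satisfy $M_1M_2\le(1+\varepsilon)\exp\{\langle\log W_1\rangle_1+\langle\log W_2\rangle_R\}$. Given $W_1$ alone, there is such a $B$ with $B(0)=1$ and $\sup_{|z|=1}W_1|B|^2\le(1+\varepsilon)\exp\langle\log W_1\rangle_1$.

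*Proof.* Absorb the fixed factors of $A$ and $B$ into the weights. This preserves the logarithmic means and makes both weights continuous. Majorize $\log W_i$ by even trigonometric polynomials $T_i$ whose means are arbitrarily close to those of $\log W_i$.

There is a real Laurent polynomial $F$ without constant term such that
$$
2\operatorname{Re}F=T_1-\langle T_1\rangle\ \text{ on }|z|=1,\qquad 
2\operatorname{Re}F=\langle T_2\rangle-T_2\ \text{ on }|z|=R .
$$
Indeed, frequency $n$ gives a $2\times2$ system with determinant $\pm(R^n-R^{-n})$. Split $F=F_++F_-$ into positive and negative powers. Take $A_0(z)$ and $B_0(1/z)$ to be Taylor polynomials of high degree for $e^{F_+}$ and $e^{-F_-}$. For one circle, take $F_+=0$. ∎

### S.4 Proof of Proposition 1

Fix $\varepsilon>0$ and $\varrho\in(1,R)$.

**Upper bound.** If $b<\infty$, apply Lemma 3 with $W_1=W|z/s|^{2P}$ and $W_2=h|s/z|^{2P}$. By (3), $M_1M_2\le(1+\varepsilon)\mu$. If $b=\infty$, apply it with $W_1=G^2W|s|^{-2P}$. Define $U_k$ as in Lemma 1(c).

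For $u\in H$, let $d_k$ be the Laurent coefficients of $\mathcal A^{[P]}u/\{GB(1/z)\}$ in $1<|z|<R$. For large $K$, the function
$$
G^{-1}\Big(\mathcal A^{[P]}u-\sum_{k\ge K+P}d_kU_k\Big)
$$
is symmetric and has no Laurent coefficient of index at least $K+P$. It is therefore a polynomial in $x$ of degree less than $K+P$. If $P>0$, this polynomial vanishes to order $P$ at $-1$. So the subspace $H_K$ on which it is zero has codimension at most $K-P^-$.

Let $\mu'>(1+\varepsilon)\mu$. Suppose that for infinitely many $K$ some $u_K\in H_K$ satisfies
$$
Q_K(u_K)>\mu'\sigma_K^2\|u_K\|_H^2 .\tag{8}
$$
Write $K^P\mathcal A^{[P]}u_K=\sum_{j\ge0}d_{K,j}U_{K+P+j}$ and $d_K(z)=\sum_{j\ge0}d_{K,j}z^j$. Normalize so that $\max_{|z|=\varrho}|d_K|=1$. Then $|d_{K,j}|\le\varrho^{-j}$, and we may assume $d_K\to d$ in $|z|<\varrho$.

We have $\mathcal A^{[p]}=D^{P-p}\mathcal A^{[P]}$ for $p\le P$. Lemma 1(c), dominated convergence and the Riemann–Lebesgue lemma therefore give
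$$
Q_K(u_K)\to[c]^2<\infty,\qquad c=(z/s)^P\,G\,B(1/z)\,d(z).
$$
By (8), $\sigma_K\|u_K\|_H$ is bounded. The sequence $K^P\mathcal A^{[P]}u_K$ is tame on $(1,\varrho)$, so Lemmas 1(a) and 2(a) show that it is tame. Thus $d_K\to d$ locally uniformly throughout $|z|<R$, and $d\ne0$. The profile of this sequence is $s^Pc$. Lemma 2(a) and (8) give
$$
\mu'\|c\|_*^2\le[c]^2 .\tag{9}
$$

Suppose $b<\infty$. The function $Ad$ is a quotient of an $H^2$ function on $|z|<R$ by an outer function, and its boundary values are square integrable. By Smirnov's theorem (Duren, 1970, Theorem 2.11), it belongs to $H^2$. Hence
$$
[c]^2\le2\pi M_1\langle|Ad|^2\rangle_1\le2\pi M_1\langle|Ad|^2\rangle_R\le M_1M_2\|c\|_*^2\le(1+\varepsilon)\mu\|c\|_*^2 .
$$
Suppose $b=\infty$. Then $d$ is entire and bounded, hence constant, and $\|c\|_*=2^P|d|$. Since $\langle\log|s|\rangle_1=-\log2$, Lemma 3 again gives $[c]^2\le(1+\varepsilon)\mu\|c\|_*^2$.

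In both cases this contradicts (9), because $[c]>0$. The min–max principle gives $\lambda_{K-P^-}(Q_K)\le\mu'\sigma_K^2$ for large $K$.

**Lower bound.** If $b<\infty$, apply Lemma 3 with $W_1=1/W$ and $W_2=1/h$, so that $M_1M_2\le(1+\varepsilon)/\mu$. Define $\alpha=gA_0$ and $v_k$ as in Lemma 2(b). If $b=\infty$, take $A_0=1$ and replace the last function $v_K$ by $\tilde v_K$. This replacement adds a term with profile zero.

The functions $v_0,\ldots,v_K$ are linearly independent, since the $v_k/g$ are polynomials in $x$ of distinct degrees. In their span, impose $D^ju(-1)=0$ for $0\le j<P^-$. The resulting space has dimension at least $K+1-P^-$, and its elements satisfy $u=\mathcal A^{[-P]}\mathcal A^{[P]}u$.

Let $0<\mu'<\mu/(1+\varepsilon)^3$. Suppose that for infinitely many $K$ this space contains a nonzero $u_K=\sum_{j=-K}^0d_{K,j}v_{K+j}$ with
$$
Q_K(u_K)\le\mu'\sigma_K^2\|u_K\|_H^2 .\tag{10}
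$$
Put $d_K(z)=\sum_{j\le0}d_{K,j}z^j$, and normalize so that $\max_{|z|=\varrho}|d_K|=1$. Then $|d_{K,j}|\le\varrho^{|j|}$, and $u_K$ is tame on $(\varrho,R)$. For $j\le0$ and $\varrho<\varrho'<R$, we have $\sigma_K/\sigma_{K+j}\le C\varrho'^{-|j|}$. Lemma 2(b) thus bounds $\sigma_K\|u_K\|_H$, and (10) bounds $Q_K(u_K)$.

Lemma 1(a) and (b) now show that $K^P\mathcal A^{[P]}u_K$ is tame, and then that $u_K$ is tame. Apart from its constant term and the $\tilde v_K$ correction, the polynomial $z^KA_0d_K$ is the part of the Laurent series of $u_K/g$ with nonnegative indices. Cauchy's estimates therefore make $d_K$ locally bounded in $1<|z|<R$. Along a subsequence, $d_K\to d\ne0$, where $d$ is analytic in $|z|>1$ and at infinity. The profile of $u_K$ is $c=\alpha d$.

Apply Lemma 1(b) at each level with positive weight. This gives $0<[c]^2\le\liminf Q_K(u_K)<\infty$. We also have
$$
\limsup\sigma_K\|u_K\|_H\le(1+\varepsilon)\|c\|_* .
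$$
For $b<\infty$, this follows by applying Lemma 2(b) to finite truncations of $d$ and using the geometric bound above on the remainder. For $b=\infty$, it follows from the choice of $\tilde v_K$, because the terms with $j<0$ contribute $o(1)$. Thus (10) implies
$$
[c]^2\le\mu'(1+\varepsilon)^2\|c\|_*^2 .\tag{11}
$$

Suppose $b<\infty$. The function $F=cB(1/z)/A(z)$ is analytic in $|z|>1$ and at infinity. By Lemma 1(b) and the zeros of $B$, it belongs to $H^2$ of that domain. Therefore
$$
\|c\|_*^2\le2\pi M_2\langle|F|^2\rangle_R\le2\pi M_2\langle|F|^2\rangle_1\le M_1M_2[c]^2\le(1+\varepsilon)[c]^2/\mu .
$$
Suppose $b=\infty$. Then $(1-z^{-2})^md$ belongs to $H^2$ of the same domain, so $\langle\log|d|\rangle_1\ge\log|d(\infty)|$. Jensen's inequality gives $[c]^2\ge\mu\|c\|_*^2$.

Either inequality contradicts (11). The max–min principle gives $\lambda_{K-P^-}(Q_K)\ge\mu'\sigma_K^2$ for large $K$. Letting $\varepsilon\to0$ completes the proof. ∎

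### S.5 Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* Let $n=\max_{p\in\mathcal M}|p|$. The forms $Q_K$ and $Q_{K+j}$ agree up to a factor $(1+j/K)^{2n}$. By Proposition 1, $\lambda_{K+j-P^-}(Q_K)/\sigma_K^2$ tends to $\mu R^{-2j}$, where $R^0=1$ also for $R=\infty$. It is bounded by $C(1+j)^{2n}\sigma_{K+j}^2/\sigma_K^2$, which decreases geometrically in $j$, uniformly in $K$. Hence
$$
\sum_{k\ge K-P^-}\lambda_k(Q_K)\sim\frac{\mu\sigma_K^2}{1-R^{-2}} .
$$
At a unit vector $w$ we have $\Phi(w)=1$, and this proves (i).

For $w>0$ we have $P\ge0$. Then (2) and (i) give
$$
\inf_{\tilde f\text{ of rank }K}\sum_pw_p\mathcal L_p(\tilde f)\to\Phi(w),\tag{12}
$$
and the expansion in (iii) attains this limit. This proves necessity in (ii).

The loss vectors of that expansion are bounded. By (12), each limit point $x$ satisfies $w\cdot x=\Phi(w)$ and $w'\cdot x\ge\Phi(w')$ for all $w'>0$. The function $\Phi$ is differentiable on the open orthant by dominated convergence. So $x=\nabla\Phi(w)$, which proves (iii).

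For sufficiency, suppose $w\cdot x\ge\Phi(w)$ for all $w>0$. For $\delta>0$, the function
$$
\log\Phi(w)+\delta\sum_p\log w_p-w\cdot x
$$
tends to $-\infty$ at the boundary of the orthant and at infinity. At a maximizer, $\partial_p\Phi/\Phi=x_p-\delta/w_p$. Euler's identity for the homogeneous function $\Phi$ gives $w\cdot x=1+\delta|\mathcal M|$. Hence
$$
\partial_p\Phi(w)\le\Phi(w)x_p\le(1+\delta|\mathcal M|)x_p .
$$
By (iii), $(1+\delta|\mathcal M|)x$ is attainable. Letting $\delta$ decrease to zero slowly with $K$ shows that $x$ is attainable. ∎

*Proof of Corollary 1.* Apply (12) to $\mathcal M=\{0,p\}$ with weights $(1,\delta)$, and use $e^a\ge1+a$. This gives
$$
\liminf\mathcal L_p(\tilde f_K)\ge\delta^{-1}\mathbb E\log(1+\delta Y^p).
$$
As $\delta\downarrow0$, the right side increases to $\mathbb EY^p$. For $p<0$ this is infinite, because $\int\varphi_b^3=\infty$. For $p>0$ it exceeds $1$ by Jensen's inequality. ∎

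*Proof of Corollary 2.* By (12) and Theorem 2(ii), the limit is the supremum of $\Phi$ over weights summing to one. Write $p=\min\mathcal M+a_pN$ with $a_p\in[0,1]$. Convexity gives
$$
Y^p\le Y^{\min\mathcal M}(1-a_p+a_pY^N).
$$
Since $\mathbb E\log Y=0$, only the two extreme levels need positive weight, and the supremum is $\Pi_N$. The maximized function equals $1$ at $a=0$ and has derivative $\mathbb EY^N-1>0$ there, so $\Pi_N>1$. The last assertion follows from $e_p(K+d)/e_p(K)\to R^{-2d}$. ∎

*Proof of Corollary 3.* (i) The classical formula for $\mathbb E\log(a+a'\sin^2\theta)$ gives
$$
\Phi(w_{-1},w_0)=\tfrac14\big(\sqrt{w_{-1}}+\sqrt{w_{-1}+4w_0}\big)^2 .
$$
With $y=\{w_{-1}/(w_{-1}+4w_0)\}^{1/2}\in(0,1)$, its gradient has coordinates $x_0=1+y$ and $x_{-1}=(1+y)^2/(4y)$. By Theorem 2, these points are attainable and cannot be improved. Taking $E=1/x_0$ gives $1/x_{-1}=4E(1-E)$. The endpoint $E=1/2$ follows because the attainable set is closed. The two efficiencies coincide at $E=3/4$.

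(ii) We have $1-a+aY^N\le\max(1,Y)^N$, and at $a=1/2$ the left side is at least half the right side. It remains to evaluate $\mathbb E\log\max(1,Y)$. By Jensen's formula, this is twice the mean of $\log|1+z_1+z_2|$ over the unit torus. Smyth (1981) showed that this mean equals $\frac{3\sqrt3}{4\pi}L(2,\chi_{-3})$. ∎
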